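# Soft Covering and Hypothesis Testing: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the likelihood ratio test, with threshold $\tau$, that decides whether the output of a discrete memoryless channel came from a random fixed-composition codebook of rate $R$ or from the i.i.d. output distribution. Merhav recently gave single-letter formulas for the exponents of its ensemble-averaged false-alarm (FA) and missed-detection (MD) probabilities, using type-class enumerators. We give a short proof that clips the terms of the likelihood ratio and applies Markov's inequality. It establishes the FA formula for all $R\ge0$ and all $\tau$. It establishes the MD formula for all $R>0$ when $\tau\ge0$, and at every continuity point of the formula when $\tau<0$. The last restriction cannot be dropped: we give an example in which the MD formula is infinite while the MD probability decays only exponentially. At the discontinuities we prove two-sided bounds.

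## 1. Introduction

Soft covering, which goes back to Wyner [1] and to Han and Verdú [2], is the fact that a random code of rate above $I(X;Y)$ can imitate an i.i.d. channel output. Merhav [3] asked how well a Neyman–Pearson detector can expose the imitation, at an arbitrary rate. His Theorem 1 answers with a formula for each of the two error exponents.

The purpose of this paper is to prove these formulas more simply. The test compares a sum of nonnegative terms, one per codeword, with $1$. Clipping each term at $1$ does not change the decision. Given the output, the clipped terms of the untransmitted codewords are independent and bounded, so their sum is controlled by its mean. Computing that mean takes one line, and it yields the MD formula. For the FA formula, we discard the codewords whose joint types are nearly feasible and note that the remaining terms are small both individually and in total mean.

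We briefly review the relevant earlier work. The proof in [3], like the analysis of codeword detection by Weinberger and Merhav [4], counts the codewords of each joint type. It relies on two results from the monograph [5]: Theorem 4.1, on the tails of one such enumerator, and Theorem 4.3, on intersections of tail events. The sequel [6] treats typical codes. It again uses enumerators for its lower bounds on the error probabilities, and it takes its upper bounds from [3]. We know of no other proof.

Our tools are classical. Truncating independent summands before applying an exponential bound is the method of Fuk and Nagaev [7]. Splitting a codebook mixture according to information density is standard in resolvability [2], [8]. Cuff [9] combines such a split with a Chernoff bound on the bounded part, and his argument is the closest precedent for our FA upper bound. The observation that one codeword of a suitable type triggers the test by itself appears in [3] and [6].

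The present proof departs from that of [3] in three ways.

1. *One sum replaces the family of enumerators.* Neither theorem from [5] is needed, and no simultaneous event over all types is analyzed.
2. *There are fewer cases.* The proof in [3] separates types with mutual information below and above $R$ three times: for FA, for the transmitted codeword, and for the other codewords. For $\tau\ne0$, ours has one two-way split, in the FA lower bound.
3. *Equality in the constraints is accounted for.* This requires a separate short argument at $\tau=0$. It also reveals that the MD formula, stated in [3] for all $\tau$, is false at certain negative thresholds.

Section 2 fixes the notation and the tools. Section 3 states the theorem, which is proved in the appendix. Section 4 rewrites the formulas, Section 5 gives the counterexample, and Section 6 concludes.

## 2. Notation Conventions and Basic Background

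Let $W$ be a channel between finite alphabets $\mathcal X$ and $\mathcal Y$, and let $P_X$ be an input type. Put $P=P_X\otimes W$, with output marginal $P_Y$, posterior $P_{X|Y}$ and mutual information $I(X;Y)$. Letters of zero probability are deleted. Logarithms are natural, $\mathcal T(\cdot)$ denotes a type class, and $n$ runs through the integers for which $\mathcal T(P_X)$ is nonempty.

The codebook $\mathcal C$ consists of $M=\lfloor e^{nR}\rfloor$ independent codewords $X^n(m)$, each uniform on $\mathcal T(P_X)$. The test statistic is
$$
\Lambda=\frac1n\ln\frac{P_{Y^n|\mathcal C}(Y^n)}{P_Y^{\otimes n}(Y^n)},\qquad
P_{Y^n|\mathcal C}(y^n)=\frac1M\sum_{m=1}^M W^n(y^n|X^n(m)).
$$
Under $\mathbb P_0$, the output $Y^n\sim P_Y^{\otimes n}$ is independent of $\mathcal C$. Under $\mathbb P_1$, it is the channel's response to $X^n(1)$. By symmetry among the codewords, the averaged FA and MD probabilities are
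$$
\alpha_n=\mathbb P_0\{\Lambda\ge\tau\},\qquad \beta_n=\mathbb P_1\{\Lambda<\tau\}.
$$
The limits of $-\frac1n\ln\alpha_n$ and $-\frac1n\ln\beta_n$, when they exist in $[0,\infty]$, are denoted by $E_{\rm FA}(\tau,R)$ and $E_{\rm MD}(\tau,R)$.

Let $\mathcal Q$ be the compact convex set of joint distributions $Q$ that have $Q_X=P_X$ and vanish wherever $P$ does. Let $\mathcal Q_n$ be the set of its members that are types of length $n$. We write
$$
I_Q=I_Q(X;Y),\qquad D_{\rm m}(Q_Y)=D(Q_Y\|P_Y),\qquad D_{\rm c}(Q)=D(Q_{Y|X}\|W|P_X).
$$
All three are uniformly continuous on $\mathcal Q$. The symbols $\doteq$ and $\mathrel{\dot\le}$ denote equality and inequality up to a factor $e^{o(n)}$, uniformly over types and output sequences. A probability is *negligible* if it decays faster than every exponential.

We use three standard facts.

**(F1) Types** [10, Chapter 2]. The size of $\mathcal Q_n$ is polynomial in $n$. For $Q\in\mathcal Q_n$,
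$$
P_Y^{\otimes n}(\mathcal T(Q_Y))\doteq e^{-nD_{\rm m}(Q_Y)},\qquad
\mathbb P_1\{(X^n(1),Y^n)\in\mathcal T(Q)\}\doteq e^{-nD_{\rm c}(Q)}.
$$
A random codeword has joint type $Q$ with a fixed $y^n\in\mathcal T(Q_Y)$ with probability $\doteq e^{-nI_Q}$.

**(F2) Bounded sums.** If $U$ is a sum of independent $[0,1]$-valued variables and $\mu=\mathbb EU$, then
$$
\Pr\{U\ge t\}\le e^{2\mu-t},\qquad \Pr\{U\le t\}\le e^{t-\mu/2}.
$$
This is Markov's inequality for $e^{\pm U}$, since $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$.

**(F3) Rounding.** Any $Q\in\mathcal Q$ can be rounded to some $Q^{(n)}\in\mathcal Q_n$, moving each entry by at most $1/n$, without decreasing a prescribed linear function. If $nQ_Y$ is integral, $Q_Y$ can be preserved.

Indeed, a row of $nQ$ with one non-integer entry has two. Shift mass between them, in a direction that does not decrease the function, until one is an integer, and repeat. If the column sums are also integers, the non-integer entries contain a cycle of alternating row and column steps, and we shift mass around this cycle instead.

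## 3. Main Result

Following [3], define
$$
\lambda(Q,R)=D_{\rm m}(Q_Y)-D_{\rm c}(Q)+[I_Q-R]_+,
$$
$$
\Delta(Q_Y,R)=\max_{Q'\in\mathcal Q:\ Q'_Y=Q_Y,\ I_{Q'}\le R}\big[D_{\rm m}(Q_Y)-D_{\rm c}(Q')\big].
$$
The two formulas of [3] are
$$
F_{\rm FA}(\tau,R)=\min_{Q\in\mathcal Q:\ \lambda(Q,R)\ge\tau}\big\{D_{\rm m}(Q_Y)+[I_Q-R]_+\big\}, \tag{1}
$$
$$
F_{\rm MD}(\tau,R)=\inf_{Q\in\mathcal Q:\ \lambda(Q,R)<\tau,\ \Delta(Q_Y,R)<\tau}D_{\rm c}(Q). \tag{2}
$$
An empty maximum is $-\infty$, and an empty minimum or infimum is $+\infty$. We also put
$$
F^-_{\rm MD}(\tau,R)=\lim_{\epsilon\downarrow0}F_{\rm MD}(\tau+\epsilon,R-\epsilon).
$$
This limit exists by Corollary 1 below.

**Theorem 1.**

**(a)** *For all $R\ge0$ and $\tau\in\mathbb R$, $E_{\rm FA}(\tau,R)=F_{\rm FA}(\tau,R)$.*

**(b)** *For all $R>0$ and $\tau\ge0$, $E_{\rm MD}(\tau,R)=F_{\rm MD}(\tau,R)$. When $\tau>0$, the constraint on $\Delta$ in (2) can be omitted.*

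**(c)** *For all $R>0$ and $\tau\in\mathbb R$,*
$$
F^-_{\rm MD}(\tau,R)\le\liminf_{n\to\infty}\frac{-\ln\beta_n}{n}\le\limsup_{n\to\infty}\frac{-\ln\beta_n}{n}\le F_{\rm MD}(\tau,R). \tag{3}
$$
*In particular, $E_{\rm MD}=F_{\rm MD}$ at every point where $F_{\rm MD}$, as a map into $[0,\infty]$, is continuous.*

**Remark 1 (conventions).** In [3] the optimizations also include distributions with $Q_X=P_X$ outside $\mathcal Q$. These have $D_{\rm c}=\infty$ and affect no value. We write an infimum in (2) because its constraints are strict, and we round the codebook size $e^{nR}$ down.

**Remark 2 (scope).** Theorem 1 contains all of [3, Theorem 1] except the MD equality at points with $\tau<0$ and $F^-_{\rm MD}<F_{\rm MD}$. At these jumps we prove only (3). There are at most countably many of them on each line $\tau+R=\text{const}$, and Section 5 shows that the equality can fail there.

## 4. Properties of the Formulas

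Set
$$
j(Q)=\sum_{x,y}Q(x,y)\ln\frac{W(y|x)}{P_Y(y)},\qquad g(Q)=D_{\rm m}(Q_Y)-D_{\rm c}(Q).
$$
Expanding the logarithms gives
$$
g(Q)=j(Q)-I_Q=-D(Q_{X|Y}\|P_{X|Y}|Q_Y)\le0. \tag{4}
$$
On $\mathcal Q$, the function $j$ is linear and $I_Q$ is convex, so $g$ is concave. Also $g(P)=0$. By (4),
$$
\lambda(Q,R)=\max\{j(Q)-R,\ g(Q)\}. \tag{5}
$$
For a given pair $(\tau,R)$ and $Q\in\mathcal Q$, let
$$
G(Q_Y)=\max_{Q'\in\mathcal Q:\ Q'_Y=Q_Y}\min\{R-I_{Q'},\ g(Q')-\tau\}.
$$
This will be the exponent of the clipped mean. It is upper semicontinuous: along a convergent sequence of marginals, any limit point of the maximizers has the limiting marginal.

**Proposition 1.** *For $0\le\epsilon<R$,*
$$
F_{\rm MD}(\tau+\epsilon,R-\epsilon)=\inf\{D_{\rm c}(Q):\ Q\in\mathcal Q,\ j(Q)<\tau+R,\ G(Q_Y)<\epsilon\}. \tag{6}
$$

*Proof.* The inequalities $\Delta(Q_Y,R-\epsilon)\ge\tau+\epsilon$ and $G(Q_Y)\ge\epsilon$ both say that some $Q'$ with marginal $Q_Y$ has $R-I_{Q'}\ge\epsilon$ and $g(Q')-\tau\ge\epsilon$. By (5), the constraint on $\lambda$ says that $j(Q)<\tau+R$ and $g(Q)-\tau<\epsilon$. The last condition is redundant, because $j(Q)<\tau+R$ means $g(Q)-\tau<R-I_Q$, and then $g(Q)-\tau\le G(Q_Y)$. ∎

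The set in (6) grows with $\epsilon$, which gives the following.

**Corollary 1.** *Along each line $\tau+R=\text{const}$, with $R>0$, the function $F_{\rm MD}$ is non-increasing in $\tau$. Hence $F^-_{\rm MD}$ exists and equals $F_{\rm MD}$ at all but countably many points of the line.*

## 5. Illustration: Failure of the MD Formula at a Jump

Let $\mathcal X=\mathcal Y=\{0,1\}^2$, with $P_X$ uniform. The channel copies the first bit and flips the second with probability $0.1$, so $P_Y$ is uniform. Take
$$
R=\ln2,\qquad \ln0.2<\tau\le\ln0.6.
$$
Then $M=2^n$, with no rounding.

*The formula is infinite.* Given $Q\in\mathcal Q$, draw $Y\sim Q_Y$, and let $X$ consist of the first bit of $Y$ and an independent fair bit. The resulting law $Q'$ lies in $\mathcal Q$ and satisfies
$$
I_{Q'}=\ln2,\qquad j(Q')=\tfrac12\ln3.6+\tfrac12\ln0.4=\ln1.2.
$$
Thus $\Delta(Q_Y,R)\ge g(Q')=\ln0.6\ge\tau$. No $Q$ is feasible, and $F_{\rm MD}(\tau,R)=\infty$.

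*The MD probability is not negligible.* With probability $10^{-n}$, the channel flips all the second bits. Independently of this, with probability
$$
\Big(1-\tbinom{n}{n/2}^{-1}\Big)^{2^n-1}=e^{-O(\sqrt n)},
$$
no other codeword has the same sequence of first bits as $X^n(1)$. When both events occur, $e^{n\Lambda}=2^{-n}(0.4)^n$, so $\Lambda=\ln0.2<\tau$. Therefore
$$
\limsup_{n\to\infty}-\tfrac1n\ln\beta_n\le\ln10<\infty=F_{\rm MD}(\tau,R).
$$

The argument in [3] treats the absence of codewords of a type with $I_{Q'}=R$ as a negligible event. Here the expected number of other codewords compatible with the output is only of order $\sqrt n$.

## 6. Conclusion and Outlook

The two entries of the maximum in (5) measure the size of one term of the likelihood ratio and the contribution of one type to its mean. Once the terms are bounded, these two quantities determine the FA exponent everywhere, and the MD exponent except at jumps with $\tau<0$. We leave the exact MD exponent at those jumps open. The example suggests that finding it will require the polynomial factors that (F1) ignores.

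## Appendix – Proof of Theorem 1

### A.1 The clipped sum

Let $\hat Q_m$ be the joint type of $(X^n(m),Y^n)$, and set
$$
Z_m=\frac{W^n(Y^n|X^n(m))}{Me^{n\tau}P_Y^{\otimes n}(Y^n)},\qquad S=\sum_{m\ge2}Z_m.
$$
Then $\Lambda\ge\tau$ if and only if $Z_1+S\ge1$. If $\hat Q_m\notin\mathcal Q$, then $Z_m=0$. Otherwise, since $e^{nR}/2\le M\le e^{nR}$,
$$
e^{n[j(\hat Q_m)-R-\tau]}\le Z_m\le2e^{n[j(\hat Q_m)-R-\tau]}. \tag{A.1}
$$
The codeword $X^n(m)$ is independent of $Y^n$ for every $m$ under $\mathbb P_0$, and for $m\ge2$ under $\mathbb P_1$. For such $m$, and for $Q\in\mathcal Q_n$ and $y^n\in\mathcal T(Q_Y)$, (F1) and (4) give
$$
M\,\mathbb E\big[Z_m\mathbf 1\{\hat Q_m=Q\}\,\big|\,y^n\big]\doteq e^{n[g(Q)-\tau]}. \tag{A.2}
$$

**Lemma 1.** *Fix $R>0$ and $\epsilon>0$. Under either hypothesis, uniformly over $Q\in\mathcal Q_n$ and $y^n\in\mathcal T(Q_Y)$:*

*(i) if $G(Q_Y)\le-\epsilon$, then $\Pr\{S\ge\frac12\,|\,y^n\}\to0$;*

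*(ii) if $G(Q_Y)\ge\epsilon$, then $\Pr\{S<1\,|\,y^n\}$ is negligible.*

*Proof.* Let $U=\sum_{m\ge2}\min\{1,Z_m\}$. By (F1) and (A.1), its conditional mean is
$$
\mu\doteq\max_{Q'\in\mathcal Q_n:\ Q'_Y=Q_Y}e^{n[R-I_{Q'}]}\min\big\{1,e^{n[j(Q')-R-\tau]}\big\}\doteq e^{nG(Q_Y)}.
$$
The last step passes from $\mathcal Q_n$ to $\mathcal Q$ by (F3) and uniform continuity. If $S\ge\frac12$, then $U\ge\frac12$, which has probability at most $2\mu$. If $S<1$, then $U<1$, which has probability at most $e^{1-\mu/2}$ by (F2). ∎

### A.2 The FA exponent

Write $c(Q)=D_{\rm m}(Q_Y)+[I_Q-R]_+$. For $p\in[0,1]$, the quantity $1-(1-p)^M$ lies between $\frac12\min\{1,Mp\}$ and $\min\{1,Mp\}$. Hence, by (F1),
$$
\mathbb P_0\{\hat Q_m=Q\text{ for some }m\}\doteq e^{-nc(Q)},\qquad Q\in\mathcal Q_n. \tag{A.3}
$$

*Upper bound on $\alpha_n$.* Fix $\epsilon>0$. Call $m$ *strong* if $\hat Q_m\in\mathcal Q$ and $\lambda(\hat Q_m,R)\ge\tau-\epsilon$, and let
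$$
U=\sum_{m=1}^M n^2Z_m\mathbf 1\{m\text{ is not strong}\}.
$$
Given $Y^n$, the terms are independent. By (5) and (A.1), each is at most $2n^2e^{-n\epsilon}$. By (5) and (A.2), their total mean is $\mathrel{\dot\le}e^{-n\epsilon}$. Both bounds are eventually below $1$, so (F2) gives $\mathbb P_0\{U\ge n^2\}\le e^{2-n^2}$.

A false alarm requires a strong index or $U\ge n^2$. Thus, by (A.3),
$$
\alpha_n\mathrel{\dot\le}e^{-nF_{\rm FA}(\tau-\epsilon,R)}+e^{2-n^2}.
$$
Since $\mathcal Q$ is compact and $c$ and $\lambda$ are continuous, $F_{\rm FA}(\tau-\epsilon,R)\to F_{\rm FA}(\tau,R)$ as $\epsilon\downarrow0$, also when the latter is infinite.

*Lower bound on $\alpha_n$.* We may assume that (1) is finite. Let $Q$ attain it.

If $j(Q)\ge\tau+R$, round $Q$ to $Q^{(n)}$ without decreasing $j$. By (A.1), one codeword of joint type $Q^{(n)}$ causes a false alarm. Then (A.3) gives $\alpha_n\ge e^{-nc(Q)-o(n)}$.

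Otherwise, (5) gives $g(Q)\ge\tau$, so $\tau\le0$ and $I_Q=j(Q)-g(Q)<R$. Let $\tilde Q=(1-t)Q+tP$, with $t>0$ so small that $I_{\tilde Q}<R$. By concavity of $g$ and convexity of $D_{\rm m}$,
$$
g(\tilde Q)\ge(1-t)\tau\ge\tau,\qquad c(\tilde Q)\le(1-t)c(Q).
$$
Minimality of $Q$ forces $c(Q)=c(\tilde Q)=0$, so we must show that $\alpha_n\doteq1$.

For $\tau<0$ we have $g(\tilde Q)>\tau$. Taking $Q'=\tilde Q^{(n)}$ in the definition of $G$ shows that $G(\tilde Q^{(n)}_Y)$ eventually exceeds a positive constant. Outputs of type $\tilde Q_Y^{(n)}$ have total probability $\doteq1$, and Lemma 1(ii) gives $\alpha_n\doteq1$.

For $\tau=0$ we have $D_{\rm m}(Q_Y)=g(Q)=0$, so $D_{\rm c}(Q)=0$ and $Q=P$. Hence $R>I(X;Y)$, and this case is settled in A.4.

### A.3 The MD exponent

Under $\mathbb P_1$, we have $\hat Q_1\in\mathcal Q_n$ almost surely, and $S$ is independent of $X^n(1)$ given $Y^n$.

*Upper bound on $\beta_n$.* Fix $0<\epsilon<R$. A miss requires $Z_1<1$ and $S<1$. The first condition forces $j(\hat Q_1)<\tau+R$, by (A.1). By Lemma 1(ii), the second has negligible probability unless the output type has $G<\epsilon$. Summing (F1) over the remaining types and using (6),
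$$
\liminf_{n\to\infty}-\tfrac1n\ln\beta_n\ge F_{\rm MD}(\tau+\epsilon,R-\epsilon).
$$
Letting $\epsilon\downarrow0$ gives the left inequality in (3).

*Lower bound on $\beta_n$.* Take any $Q$ with $j(Q)<\tau+R$ and $G(Q_Y)<0$, and condition on $\hat Q_1=Q^{(n)}$. Then $Z_1\to0$ by (A.1). By upper semicontinuity of $G$ and Lemma 1(i), $S<\frac12$ with probability tending to $1$. Hence $\beta_n\ge e^{-nD_{\rm c}(Q)-o(n)}$. Optimizing over $Q$ and using (6) with $\epsilon=0$ completes part (c).

If $\tau>0$, then (4) gives $\Delta\le0<\tau$ and $G\le-\tau<0$. The constraint on $\Delta$ is therefore redundant, and (6) does not depend on $\epsilon$. This proves part (b) for $\tau>0$.

### A.4 The threshold $\tau=0$

The theorem is now proved for $\tau\ne0$. Two claims at $\tau=0$ remain.

**FA: if $R>I(X;Y)$, then $\alpha_n\doteq1$.** If $I(X;Y)=0$, then $\Lambda\equiv0$ and $\alpha_n=1$. Otherwise, choose $b\in\mathcal Y$ for which $W(b|x)$ depends on $x$. The number $N_b$ of occurrences of $b$ in $Y^n$ is binomial under $\mathbb P_0$ and a sum of independent binomials under $\mathbb P_1$. Its mean is $nP_Y(b)$ in both cases, while its respective variances are
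$$
n\big[P_Y(b)-P_Y(b)^2\big]>n\Big[P_Y(b)-\sum_xP_X(x)W(b|x)^2\Big].
$$
By the central limit theorem, the event $B=\{|N_b-nP_Y(b)|\le\sqrt n\}$ satisfies $\mathbb P_1(B)-\mathbb P_0(B)\to\gamma>0$. For each codebook, the set $\{\Lambda\ge0\}$ maximizes $P_{Y^n|\mathcal C}(\cdot)-P_Y^{\otimes n}(\cdot)$. Averaging over codebooks gives $\mathbb P_1\{\Lambda\ge0\}\ge\gamma-o(1)$.

Under $\mathbb P_1$, we have $Z_1\to0$ in probability, because $j(\hat Q_1)\to I(X;Y)<R$. Also $\mathbb ES\mathrel{\dot\le}1$ by (A.2) and (4). Markov's inequality then gives $\mathbb P_1\{\Lambda\ge\epsilon\}\to0$ for every $\epsilon>0$. Changing measure,
$$
\alpha_n\ge e^{-n\epsilon}\,\mathbb P_1\{0\le\Lambda<\epsilon\}\ge e^{-n\epsilon}(\gamma-o(1)).
$$
As $\epsilon$ is arbitrary, this completes part (a).

**MD: $E_{\rm MD}(0,R)=F_{\rm MD}(0,R)$.** If $G(Q_Y)\ge0$, then some $Q'\in\mathcal Q$ with marginal $Q_Y$ has $g(Q')=0$. By (4), this implies
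$$
\sum_yQ_Y(y)P_{X|Y}(\cdot|y)=P_X. \tag{A.4}
$$

Suppose that some input $x$ can produce two outputs $y,y'$ with different posteriors. Moving a little of the mass of $P$ from $(x,y)$ to $(x,y')$ violates (A.4). Since (A.4) is affine, it fails on a dense subset of $\mathcal Q$, and $G<0$ there. The set $\{j<R\}$ is relatively open and $D_{\rm c}$ is continuous, so (6) equals $\inf\{D_{\rm c}(Q):j(Q)<R\}$ for every $\epsilon\in[0,R)$. The two ends of (3) therefore agree.

Otherwise, any two posteriors are equal or have disjoint supports. These supports partition $\mathcal X$ into classes. Let $A$ be the class of $X\sim P_X$. The ratio $W(y|x)/P_Y(y)$ equals $1/P_A(a)$ if $x$ lies in the class $a$ supporting the posterior of $y$, and equals $0$ otherwise.

Let $N$ count the other codewords with the same sequence of classes as $X^n(1)$. A miss is then exactly the event
$$
1+N<t,\qquad t=Me^{-nH(A)}.
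$$
This is impossible if $H(A)=0$ or $H(A)\ge R$. If $0<H(A)<R$, then $t$ grows exponentially. Moreover, $\mathbb EN=(M-1)/|\mathcal T(P_A)|\ge4t$ for large $n$, since $|\mathcal T(P_A)|=o(e^{nH(A)})$ by Stirling's formula. So $\beta_n\le e^{-t}$ by (F2). In each case $E_{\rm MD}(0,R)=\infty$, and (3) forces $F_{\rm MD}(0,R)=\infty$. This completes part (b). ∎
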